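# The number of arms does not bound the support of a least favorable prior in adaptive best arm identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note studies nature's side of the minimax regret game for best arm identification, in the diffusion regime with known variances and fully adaptive sampling. Adusumilli (2022a) solved the two-arm game using a two-point least favorable prior, and conjectured that $K$ points generally suffice for $K$ arms. We show that this fails for every $K\ge3$. When the variances are equal, no prior with bounded support is least favorable. The conjecture also fails if mean vectors that differ by a common shift are counted as one point. For every $N$, there is a nonempty open set of variances at which no prior with at most $N$ distinct vectors of treatment effects is least favorable.

## 1. Introduction

An agent has a fixed budget for experimenting with $K$ treatments, and must then adopt one of them. Under the minimax regret criterion, she plays a game against nature, which picks a prior over the mean outcomes. Exact solutions of such games usually start from a guess that nature needs only a few support points.

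With two treatments, two points are enough. See Stoye (2009) and Hirano and Porter (2009) for fixed designs, Adusumilli (2022a) for adaptive sampling, and Adusumilli (2022b) for adaptive stopping. Less is known with more treatments. Joo (2025) studies one-shot experiments through a least favorable prior with one point per arm. For adaptive experiments, Kato (2024) and Imbens, Qin and Wager (2025) study error exponents, and the latter show that eliminating arms improves on uniform sampling. These results do not describe nature's strategy in the adaptive regret game. Building on Adusumilli (2021), Adusumilli (2022a) conjectures that it generally has one support point per arm.

This paper disproves the conjecture for every $K\ge 3$, in two ways. First, when the variances are equal, no prior with bounded support is least favorable. Such a prior tells the agent something about the common level of the means, and with three arms she can profit from this.

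One might respond by leaving the common level unrestricted and counting only vectors of treatment effects. Our main result rules out this repair, along with any other bound in terms of $K$. For every $K\ge3$ and every $N$, there are positive variances at which $N$ such vectors are not enough.

The main result rests on an example with standard deviations $1,\varepsilon,0$. For each fixed $N\ge4$, we show that the largest Bayes regret of an $N$-point prior is
$$
v+\kappa\,\varepsilon\sqrt{2\log(1/\varepsilon)}+O(\varepsilon)\qquad\text{as }\varepsilon\to0,
$$
for explicit constants $v\approx0.170$ and $\kappa\approx0.120$. Unrestricted priors exceed this by an unbounded multiple of $\varepsilon$.

All the results concern the diffusion game with known variances. The variances in the main result depend on $N$ and are very unequal. We do not claim that a least favorable prior exists, only that the priors described above are not least favorable.

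## 2. Setup in the diffusion regime

Sampling arm $a$ for time $s$ reveals, up to time $s$, the path of
$$X_a(s)=\mu_as+\sigma_aW_a(s),$$
where the $W_a$ are independent Wiener processes. The agent also has an independent randomization device $\xi$. For $s\in[0,1]^K$, let $\mathcal F_s$ be generated by $\xi$ and by each $X_a$ up to time $s_a$.

As in Mandelbaum (1987), a sampling rule is a continuous nondecreasing process $q(t)\in[0,1]^K$ with $\sum_aq_a(t)=t$ and $\{q(t)\le s\}\in\mathcal F_s$. A policy adds a final choice $d$ with $\{d=a,\ q(1)\le s\}\in\mathcal F_s$. The agent may ignore observations, so a policy need not use its whole budget.

Write $q=q(1)$ and $x_a=X_a(q_a)$. By Girsanov's theorem, the likelihood of the data relative to $\mu=0$ is
$$
L_\mu(x,q)=\exp\sum_a\frac{\mu_ax_a-\mu_a^2q_a/2}{\sigma_a^2}.\tag{2.1}
$$

The regret of a policy is $R(\mu)=\mathbb E_\mu[\max_a\mu_a-\mu_d]$. The Bayes regret $B(m)$ of a prior $m$ is the infimum of $\int R\,dm$ over policies. It is concave in $m$.

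Let $V(\sigma)=\sup_mB(m)$, which is finite and positive. A prior is *least favorable* if it attains this supremum. Nature's strategy in any Nash equilibrium has this property.

The *contrast* of $\mu$ is $(\mu_1-\mu_K,\dots,\mu_{K-1}-\mu_K)$. Let $V_N(\sigma)$ be the supremum of $B(m)$ over priors under which the contrast takes at most $N$ values. The level $\mu_K$ may have any distribution, and may depend on the contrast.

Throughout, $\phi$ and $\Phi$ are the standard normal density and distribution function, $\mathbf 1$ is the vector of ones, and $b_\pm=\max(\pm b,0)$. The positive constants $c,C$ may change from line to line.

## 3. Equal variances

Let $K\ge3$ and, by scaling, $\sigma_a=1$ for all $a$. Suppose a prior $m$ with bounded support is least favorable. By concavity we may take $m$ to be invariant under permutations of the arms. As $V>0$, we then have $m(\mu_a>\mu_b)>0$ for all $a\ne b$. Constants in this section may depend on $m$ and $K$. We reach a contradiction in three steps.

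**1. Exchanging two arms.** We use the symmetry argument of Bahadur (1950). Let $\mu'$ be $\mu$ with coordinates $a,b$ exchanged. For any shift $\ell$,
$$
\log\frac{L_{\mu+\ell\mathbf 1}}{L_{\mu'+\ell\mathbf 1}}=(\mu_a-\mu_b)\Big[x_a-x_b-\Big(\ell+\frac{\mu_a+\mu_b}2\Big)(q_a-q_b)\Big].\tag{3.1}
$$
Let $m_\ell$ be the translate of $m$ by $\ell\mathbf 1$. The average regret of a policy under $m_\ell$ is $\mathbb E_0\Lambda_\ell(d;x,q)$, where
$$\Lambda_\ell(a;x,q)=\int(\max_j\mu_j-\mu_a)\,L_{\mu+\ell\mathbf 1}(x,q)\,dm$$
is continuous in $(x,q)$. By symmetry,
$$\Lambda_\ell(b)-\Lambda_\ell(a)=\int_{\mu_a>\mu_b}(\mu_a-\mu_b)(L_{\mu+\ell\mathbf 1}-L_{\mu'+\ell\mathbf 1})\,dm .$$

If $q_a\ne q_b$, some integer $\ell$ makes the bracket in (3.1) positive on the whole support of $m$. Then $\Lambda_\ell(b)>\Lambda_\ell(a)$. So a single arm can minimize $\Lambda_\ell$ for every integer $\ell$ only if $q=\mathbf 1/K$.

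**2. Uniform sampling must be a best response.** Every $m_\ell$ has Bayes regret $V$. By concavity, so does a mixture that gives positive weight to every integer $\ell$. Take policies whose average regret under the mixture tends to $V$. Their average regret under each $m_\ell$ then tends to $V$.

Optimizing the final choice cannot bring that regret below $V$. Hence, along this sequence,
$$\mathbb E_0\big[\Lambda_\ell(d)-\min_a\Lambda_\ell(a)\big]\to0\quad\text{for every integer }\ell .$$
The laws of $(x,q,d)$ under $\mu=0$ are tight. In any weak limit, $d$ almost surely minimizes all the $\Lambda_\ell$. By Step 1, $q\to\mathbf 1/K$ in probability, and therefore $x_a\to X_a(1/K)$ in probability.

Let $r(h)$ be the Bayes regret under $m$ when every arm is observed for time $h$. Fatou's lemma gives $V\ge r(1/K)$.

**3. Uniform sampling is not a best response.** We drop the worst arm shortly before the end, in the spirit of Imbens, Qin and Wager (2025). When all arms have been observed for the same time, (3.1) shows that the posterior means satisfy
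$$
\bar\mu_a-\bar\mu_b=\mathbb E\Big[(\mu_a-\mu_b)\tanh\frac{(\mu_a-\mu_b)(x_a-x_b)}2\ \Big|\ x\Big].
$$
This has the sign of $x_a-x_b$. Its size is at most $C|x_a-x_b|$, and at least $c|x_a-x_b|$ for $x$ in a bounded set.

Put $h=1/K$ and let $\eta$ be small. With probability at least $c\sqrt\eta$, arm 1 leads at time $h$, arm 2 exceeds arm 1 by at least $\sqrt\eta$ at time $h+\eta$, and the observations lie in a fixed bounded set. Hence $r(h+\eta)\le r(h)-c\eta$.

Now sample every arm up to time $h-(K-1)\eta$ and drop the lowest. Sample the others up to time $h+\eta$ and choose their leader. This uses total time 1.

Let $J$ be the largest absolute increment of the $K$ paths between these two times. The dropped arm could have finished first only if all $K$ arms were within $2J$ of each other at the earlier time. Its winning margin would then be at most $2J$. Given $\mu$, the increments are independent of the earlier values, which have bounded densities. So the policy has average regret at most
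$$r(h+\eta)+C\,\mathbb EJ^K\le r(h)-c\eta+C\eta^{K/2}.$$
For $K\ge3$ and small $\eta$, this gives $V<r(1/K)$, contradicting Step 2. We have proved the following.

**Theorem 1.** *If $K\ge3$ and the variances are equal and positive, no prior with bounded support is least favorable. In particular, no finitely supported prior is.*

## 4. An example with three arms

Theorem 1 leaves open the possibility that a few contrasts suffice. To rule this out, consider three arms with means $(\theta,g,0)$ and standard deviations $(1,\varepsilon,0)$. The third mean is known. Let $U(\varepsilon)$ be the supremum of the Bayes regret over priors on $(\theta,g)$, and $U_N(\varepsilon)$ the supremum over priors with at most $N$ points.

Let $\delta\approx0.752$ maximize $b\Phi(-b)$ over $b>0$. Then $\Phi(-\delta)=\delta\phi(\delta)$ and $\delta<1$. Put
$$v=\delta\Phi(-\delta),\qquad\kappa=\phi(0)\phi(\delta),\qquad M=\sqrt{2\log(1/\varepsilon)}.$$

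Let $S=\mathbb I\{d\neq1\}$ and $b=\theta-g_+$. Call it a *slip* if the agent chooses the worse of arms 2 and 3. Then
$$
R(\theta,g)=b_-+b\,\mathbb P(S=1)+|g|\,\mathbb P(\text{slip}).\tag{4.1}
$$

### 4.1. A policy for $N$ support points

Fix a set $F$ of at most $N$ points $(\theta,g)$, and let $\Gamma$ be the set of their second coordinates. In this subsection, constants may depend on $N$ but not on $F$ or $\varepsilon$, and $\varepsilon$ is small in terms of $N$.

**1. A target threshold.** For $h\ge0$, define
$$f(b,h)=h\int_0^\infty\Phi(-hx)\phi(x+b)\,dx .$$
For $h>0$ we have $\int_0^\infty h\Phi(-hx)\,dx=\phi(0)$, so $f$ and $\partial_bf$ are bounded. Direct differentiation shows that $\partial_hf$ is bounded too. As $\delta<1$,
$$\phi(x+\delta)+\phi(x-\delta)=2\phi(\delta)e^{-x^2/2}\cosh(\delta x)\le2\phi(\delta),$$
and therefore
$$
f(\delta,h)+f(-\delta,h)\le2\kappa.\tag{4.2}
$$
From now on $h=|g|/(\varepsilon M)$. The agent would like to compare arm 1 with the threshold
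$$T(g)=g_++\beta(g),\qquad\beta(g)=\varepsilon M\,\frac{f(-\delta,h)-f(\delta,h)}{2\delta\phi(\delta)}.$$
The function $T$ is Lipschitz, uniformly in $\varepsilon$, and $|\beta|\le C\varepsilon M$.

**2. Estimating the threshold.** We use a randomized telescoping sum, as in Rhee and Glynn (2015). Let $t_i=2^i\varepsilon$ for $0\le i\le I$, where $1/4<t_I\le1/2$. Let $\gamma_i$ be the point of $\Gamma$ nearest to $X_2(t_i)/t_i$.

If $g\in\Gamma$, a point at distance $r$ from $g$ is selected with probability at most $\exp(-r^2t_i/(8\varepsilon^2))$. So
$$\big(\mathbb E(\gamma_i-g)^2\big)^{1/2}\le a_i:=\sum r\exp\big(-r^2t_i/(16\varepsilon^2)\big),$$
where the sum is over pairs of points of $\Gamma$, and $r$ is their distance. For each pair, the numbers $r\sqrt{t_i}/\varepsilon$ form a geometric sequence. Hence
$$\sum_ia_i\sqrt{t_i}\le C\varepsilon .$$

Set $\rho_i=c\,a_{i-1}/\sqrt{t_{i-1}}$ for $1\le i\le I$. Since $t_i\ge\varepsilon$, we can fix $c$ so that $\sum\rho_i\le1$. With probability $\rho_i$, sample arm 2 for time $s=t_i$ and put
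$$k=T(\gamma_0)+\frac{T(\gamma_i)-T(\gamma_{i-1})}{\rho_i}.$$
With the remaining probability, sample it for time $s=t_0$ and put $k=T(\gamma_0)$.

Then $\mathbb Ek=\mathbb ET(\gamma_I)$. Each of $a_I$, $a_0^2$, $\sum a_{i-1}^2/\rho_i$ and $\sum\rho_it_i$ is at most $C\varepsilon$, where terms with $\rho_i=0$ are omitted. It follows that, for $g\in\Gamma$,
$$
|\mathbb E(k-g_+)-\beta(g)|\le C\varepsilon,\qquad\mathbb E(k-g_+)^2\le C\varepsilon,\qquad\mathbb Es\le C\varepsilon.\tag{4.3}
$$

**3. Sampling arm 1.** Fix a numerical constant $b_0\ge1$ such that $be^{-b^2/32}\le v/2$ for all $b\ge b_0$. Let
$$H=1-s-\varepsilon\ge1/3,\qquad y(t)=X_1(t)-kt,\qquad M_1=M+b_0+1.$$
Sample arm 1 until the first $t\in[1/4,H]$ at which $y(t)\le-M_1\sqrt{H-t}$. This is stochastic curtailment (Lan, Simon and Halperin, 1982).

If there is no such $t$, choose arm 1. Otherwise put $\zeta=H-t$ and take a fresh sample of length $\zeta+\varepsilon$ from arm 2. Choose arm 2 if its mean is positive, and arm 3 if not.

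Whatever happened before this last sample, the expected cost of a slip is at most $|g|\Phi(-|g|/\sqrt\varepsilon)\le\sqrt\varepsilon$. Given Step 2, $y$ is a Wiener process with drift $\nu=b-(k-g_+)$.

**4. Regret when $|b|\ge b_0$.** Suppose $|k-g_+|\le|b|/2$. A wrong value of $S$ requires $y(t)$ to have the wrong sign at some $t\ge1/4$. This has probability at most $e^{-\nu^2/8}\le e^{-b^2/32}$. By Chebyshev's inequality and (4.3),
$$R\le v/2+C\varepsilon/|b|+\sqrt\varepsilon\le v .$$

**5. Regret when $|b|\le b_0$.** Condition on Step 2, and suppose first that $|k-g_+|\le1$, so that $|\nu|\le b_0+1$. If $y(H)\le0$, then $S=1$. After a stop, the chance that $y(H)>0$ is at most $\Phi(-M)\le\varepsilon$. Thus
$$\mathbb P(S=1)=\Phi(-\nu\sqrt H)+O(\varepsilon).$$

For $r^2\le1/12$, a stop with $\zeta<r^2$ implies $y(H-r^2)>-M_1r$. The variable $y(H-r^2)$ has bounded density. The remaining increment is independent of it and has mean absolute value $O(r)$. Therefore
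$$\mathbb P\big(y(H)\le0,\ \sqrt\zeta<r\big)\le\mathbb P\big(-Mr<y(H)\le0\big)+Cr .$$
After increasing $C$, this holds for all $r>0$.

Integrate this inequality against $|g|\,u\phi(ur)\,dr$, where $u=|g|/\varepsilon$. Stops with $y(H)>0$ add at most $\varepsilon^{3/2}$ to the cost of slips. We obtain
$$|g|\,\mathbb P(\text{slip})\le|g|\,\mathbb E\big[\Phi(-h|y(H)|);\ y(H)\le0\big]+C\varepsilon .$$
The density of $y(H)$ is uniformly within $C(|k-g_+|+s+\varepsilon)$ of $\phi(\cdot-b)$. So the first term on the right is at most
$$\varepsilon M\big\{f(b,h)+C(|k-g_+|+s+\varepsilon)\big\}.$$

A Taylor expansion in (4.1) now bounds the conditional regret by
$$|b|\Phi(-|b|)+b\phi(b)(k-g_+)+\varepsilon Mf(b,h)+C\big\{(k-g_+)^2+s+\varepsilon\big\}.$$
For large $C$ this also holds when $|k-g_+|>1$, as the conditional regret never exceeds $b_0+1$. Taking expectations and using (4.3),
$$R\le|b|\Phi(-|b|)+\big[b\phi(b)\beta(g)+\varepsilon Mf(b,h)\big]+C\varepsilon .$$

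At both $b=\delta$ and $b=-\delta$, the bracket equals $\varepsilon M\{f(\delta,h)+f(-\delta,h)\}/2$. By (4.2), this is at most $\kappa\varepsilon M$.

The bracket is Lipschitz in $b$ with constant $C\varepsilon M$. Also, $\log(b\Phi(-b))$ has a negative second derivative for $b>0$, so
$$|b|\Phi(-|b|)\le v-c(|b|-\delta)^2\quad\text{on }[-b_0,b_0].$$
Moving $b$ away from $\pm\delta$ therefore adds at most $C\varepsilon^2M^2=o(\varepsilon)$. In summary:

**Proposition 1.** *For each $N$ there is $C_N$ such that the following holds for all sufficiently small $\varepsilon$. For every set $F$ of at most $N$ points, some policy has regret at most $v+\kappa\varepsilon M+C_N\varepsilon$ on $F$.*

### 4.2. A lower bound using many scales

Let $I$ now be the largest integer with $2^I\le\varepsilon^{-1/3}$, and put
$$F_\varepsilon=\{(\pm\delta,\pm\varepsilon u):\ u=1,2,4,\dots,2^I\},$$
with all four choices of signs. Fix $A>0$, and suppose that a policy satisfies
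$$
R\le v+\kappa\varepsilon M+A\varepsilon\quad\text{on }F_\varepsilon.\tag{4.4}
$$
We show that this is impossible for small $\varepsilon$. Constants may depend on $A$, but not on $\varepsilon$ or the policy.

Let $\mathbb P_u$ be the law under which $\theta=\pm\delta$ and $g=\pm\varepsilon u$, with independent fair signs. Write $\tau=q_2$, $Z=X_2/\varepsilon$ and $Y_t=X_1(1-t)$. These paths are defined whether or not the agent observes them. We use two $\sigma$-algebras:

- $\mathcal G_t$ is generated by $\xi$, all of $Z$, and $X_1$ up to time $1-t$.
- $\mathcal H_t$ is generated by $\xi$, all of $X_1$, and $Z$ up to time $t$.

Since $q_1+\tau\le1$, the event $\{\tau>t\}$ belongs to both. The pair $(\tau,d)$ is $\mathcal G_t$-measurable on this event, and $\mathcal H_t$-measurable on its complement.

**1. Decomposing the regret.** We have $\mathbb E_u[\theta\mid\mathcal G_t]=\delta\tanh(\delta Y_t)$. Put $\omega(y)=\delta\tanh(\delta|y|)$, so that $\omega(y)\ge c\min(|y|,1)$. Define
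$$D=S-\mathbb I\{Y_0<0\},\qquad\mathcal E_u=\mathbb E_u[\theta D]=\mathbb E_u[\omega(Y_0)|D|].$$
Thus $\mathcal E_u$ is the cost of departing from the rule that spends the whole budget on arm 1 and follows the sign. Splitting at $|Y_0|=\sqrt{\mathcal E_u}$ gives
$$
\mathbb E_u|D|\le C\sqrt{\mathcal E_u}.\tag{4.5}
$$

By (4.1), with expectations taken at the given point,
$$
R(\pm\delta,g)=v\mp g_+\Phi(-\delta)\pm\delta\,\mathbb ED-g_+\mathbb ED+|g|\,\mathbb P(\text{slip}).\tag{4.6}
$$
The average over the four points at scale $u$ is therefore
$$
v+\mathcal E_u+\varepsilon u\,\mathbb P_u(\text{slip})+O(\varepsilon^{2/3}\sqrt{\mathcal E_u}).\tag{4.7}
$$
By (4.4), $\mathcal E_u\le C\varepsilon M$, so the remainder is $o(\varepsilon)$. Hence
$$
\mathcal E_u+\varepsilon u\,\mathbb P_u(\text{slip})\le\kappa\varepsilon M+(A+1)\varepsilon.\tag{4.8}
$$

Each of the four regrets is at most $v+C\varepsilon M$, and their average is at least $v-\varepsilon$. So each equals $v+O(\varepsilon M)$. Multiply (4.6) by the sign of $\theta$, average, and use $\Phi(-\delta)=\delta\phi(\delta)$. This gives
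$$
\mathbb E_uD=\tfrac12\phi(\delta)\,\varepsilon u+O(\varepsilon M).\tag{4.9}
$$

**2. The cost of diverting time from arm 1.** For $0<r\le1$ and $z>0$, let
$$\mathcal A(r,z)=\{\tau>r^2,\ |Y_{r^2}|\le zr\}.$$
On this event, $S$ is determined by $\mathcal G_{r^2}$. Given $\mathcal G_{r^2}$, the density of $Y_0/r$ on $[-2,2]$ is at least $\phi(z+3)$. Whichever value $S$ takes, one of the intervals $[1,2]$ and $[-2,-1]$ makes $D\ne0$. Hence
$$
\mathbb E_u\big[\omega(Y_0)|D|;\ r\le|Y_0|\le2r\big]\ge c\,r\,\phi(z+3)\,\mathbb P_u(\mathcal A(r,z)).\tag{4.10}
$$

**3. Slips use up the term $\kappa\varepsilon M$.** Let $M^2\le u\le M^6$ and $z=M-4$. Consider the grid of positive multiples of $M^{-7}$ that are at most $1/M$. Let $\hat r$ be the smallest grid point $r$ with $|Y_{r^2}|\le zr$, and set $\hat r=1$ if there is none. This is a function of $X_1$ alone.

We have $\phi(M-1)\ge c\,\varepsilon e^M$ and $\mathcal E_u\le C\varepsilon M$. So (4.10) and a union bound give
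$$\mathbb P_u(\tau>\hat r^2)\le CM^{14}e^{-M}.$$

Consider the following guess of the sign of $g$. Follow the agent's choice if $S=1$ and $\tau\le\hat r^2$, and otherwise guess positive. Given $(\xi,X_1)$, the guess uses $Z$ only up to time $\hat r^2$. By the Neyman–Pearson lemma, it is wrong with conditional probability at least $\Phi(-u\hat r)$. Using (4.5) to discard the event $\{Y_0<0,\ S=0\}$, we get
$$
u\,\mathbb P_u(\text{slip})\ge u\,\mathbb E_u[\Phi(-u\hat r);\ Y_0<0]-o(1).\tag{4.11}
$$

For a grid point $r$, the density of $Y_{r^2}$ is even and smooth, and it is at least $\phi(\delta)-CM^2r^2$ on $[-zr,0]$. Also, $\mathbb P_u(Y_{r^2}<0\le Y_0)\le Cr$. Rounding $r$ down to the grid, we obtain, for $0<r\le1/M$,
$$\mathbb P_u(\hat r\le r,\ Y_0<0)\ge\phi(\delta)Mr-C(r+M^3r^3+M^{-6}).$$
Taking $C\ge1$, the right side is negative for $r>1/M$, so the bound holds for all $r>0$. Integrating it against $u^2\phi(ur)\,dr$ and using (4.11) yields
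$$
u\,\mathbb P_u(\text{slip})\ge\kappa M-C(1+M^3u^{-2}+uM^{-6})\ge\kappa M-C.\tag{4.12}
$$
Together with (4.8), this gives a constant $C_*$ such that
$$
\mathcal E_u\le C_*\varepsilon\quad\text{for all powers of two }u\in[M^2,M^6].\tag{4.13}
$$

**4. Splitting the decision by time scales.** For $0\le i\le I$, define
$$S_i=\begin{cases}S&\text{if }\tau\le4^{-i},\\ \mathbb I\{Y_{4^{-i}}<0\}&\text{if }\tau>4^{-i}.\end{cases}$$
Then $S_0=S$, and $S_i$ is $\mathcal H_{4^{-i}}$-measurable. Put $D_i=S_{i-1}-S_i$ and $\tilde D=S_I-\mathbb I\{Y_0<0\}$, so that
$$D=\sum_{i=1}^ID_i+\tilde D.$$

The variable $D_i$ is $\mathcal G_{4^{-i}}$-measurable and vanishes unless $\tau>4^{-i}$. When nonzero, it has the sign of $Y_{4^{-i}}$. Hence
$$\mathcal E_u=\sum_{i=1}^I\mathbb E_u[\omega(Y_{4^{-i}})|D_i|]+\mathbb E_u[\omega(Y_0)|\tilde D|].$$
Every term is therefore at most $\mathcal E_u$. As in (4.5), $\mathbb E_u|\tilde D|\le C\sqrt{\mathcal E_u}$. For $1\le z\le2^i$, Markov's inequality gives
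$$
\mathbb E_u|D_i|\le\mathbb P_u(\mathcal A(2^{-i},z))+C2^i\mathcal E_u/z,\tag{4.14}
$$
with $C$ independent of $z$. Taking $z=1$ and using (4.10),
$$
\mathbb E_u|D_i|\le C2^i\mathcal E_u.\tag{4.15}
$$

On $\mathcal H_t$, the density of $\mathbb P_u$ with respect to $\mathbb P_0$ is $\lambda_u=\cosh(uZ(t))e^{-u^2t/2}$. If $u^2t\le1$, then
$$|\lambda_u-1|\le u^2t\cosh\big(Z(t)/\sqrt t\big)=\sqrt e\,u^2t\,\lambda_{1/\sqrt t}.$$
So if $Q$ is bounded and $\mathcal H_t$-measurable, and $4u^2t\le1$, then
$$
|\mathbb E_{2u}Q-\mathbb E_uQ|\le Cu^2t\ \mathbb E_{1/\sqrt t}|Q|.\tag{4.16}
$$

**5. Each scale of $g$ needs a matching scale of time.** Let $u=2^j\in[M^2,M^3]$. By (4.9), for small $\varepsilon$,
$$\mathbb E_{2u}D-\mathbb E_uD\ge\varepsilon u/10 .$$
Fix an integer $n\ge1$, and bound the contributions to the left side as follows.

- By (4.13) and (4.15), the terms $D_i$ with $i<j-n$ contribute at most $C2^{-n}\varepsilon u$ in total.
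- By (4.15) and (4.16), a term with $i>j+n$ contributes at most $Cu^22^{-i}\mathcal E_{2^{i-1}}$. Those with $2^{i-1}\le M^6$ total at most $C2^{-n}\varepsilon u$, by (4.13). The rest total at most $Cu^2\varepsilon M^{-5}=o(\varepsilon u)$, by (4.8).
- By (4.16), $\tilde D$ contributes at most $Cu^2\varepsilon^{2/3}\sqrt{\varepsilon M}=o(\varepsilon u)$.

Choose $n$, independently of $\varepsilon$, so that these contributions sum to at most $\varepsilon u/20$. From here on, constants may depend on $n$. There must be an index $i$ with $|i-j|\le n$, and some $u'\in\{u,2u\}$, such that $\mathbb E_{u'}|D_i|\ge c\,\varepsilon2^i$.

Now take a large constant $z$ in (4.14), and allow constants to depend on $z$ too. By (4.13), the event $\mathcal A=\mathcal A(2^{-i},z)$ satisfies
$$
\mathbb P_{u'}(\mathcal A)\ge c\,\varepsilon2^i.\tag{4.17}
$$

**6. The costs of the scales add up.** Let $u_*=2^{j_*}$ be the smallest power of two that is at least $M^2$, and suppose $j\ge j_*+n$. The event $\mathcal A$ belongs to $\mathcal H_t$ for $t=4^{-i}$. On this $\sigma$-algebra,
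$$\lambda_{u'}^2\le e^{u'^2t}\lambda_{2u'}\le C\lambda_{2u'},\qquad\lambda_{u_*}\ge e^{-1/2}.$$
The Cauchy–Schwarz inequality gives
$$\mathbb P_{u'}(\mathcal A)^2\le C\,\mathbb P_{u_*}(\mathcal A)\,\mathbb P_{2u'}(\mathcal A).$$
By (4.10) and (4.13), $\mathbb P_{2u'}(\mathcal A)\le C\varepsilon2^i$. So (4.17) implies $\mathbb P_{u_*}(\mathcal A)\ge c\,\varepsilon2^i$. Applying (4.10) once more,
$$\mathbb E_{u_*}\big[\omega(Y_0)|D|;\ 2^{-i}\le|Y_0|\le2^{1-i}\big]\ge c\,\varepsilon .$$

Let $j$ run through the values $j_*+n,\ j_*+3n+1,\dots$, spaced $2n+1$ apart, with $2^j\le M^3$. There are at least $c\log M$ of them. They give distinct indices $i$, so the corresponding ranges of $|Y_0|$ overlap only in null sets. Summing,
$$\mathcal E_{u_*}\ge c\,\varepsilon\log M .$$
This contradicts (4.13) for small $\varepsilon$, and so no policy satisfies (4.4).

The set $F_\varepsilon$ is finite, and the attainable regret vectors on it form a convex set. By the separating hyperplane theorem, some prior on $F_\varepsilon$ has Bayes regret at least $v+\kappa\varepsilon M+A\varepsilon$.

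Finally, consider the uniform prior on the four points $(\pm\delta,\pm\varepsilon M^2)$. If a policy has average regret at most $v+\kappa\varepsilon M$ under it, then (4.7) gives $\mathcal E_{M^2}\le C\varepsilon M$. This is all that the proof of (4.12) used. So this prior has Bayes regret at least $v+\kappa\varepsilon M-C\varepsilon$. Combining these bounds with Proposition 1 gives:

**Theorem 2.** *Consider the three-arm game with standard deviations $(1,\varepsilon,0)$, and let $\varepsilon\to0$. For each fixed $N\ge4$,*
$$U_N(\varepsilon)=v+\kappa\,\varepsilon\sqrt{2\log(1/\varepsilon)}+O(\varepsilon),\qquad\text{while}\qquad\frac{U(\varepsilon)-U_N(\varepsilon)}{\varepsilon}\to\infty .$$

### Discussion of the example

Without the third arm, the value is $(1+\varepsilon)v$ (Adusumilli, 2022a). The third arm has no noise, yet it raises the order of the correction. The agent must now choose between arms 2 and 3, and she can spare time for this only once arm 1 has been ruled out with near certainty. This accounts for the factor $M$.

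The need for many points has a different source. Arm 1 must be compared with $\max(g,0)$, and the kink makes this quantity hard to estimate without bias (Blumenthal and Cohen, 1968; Hirano and Porter, 2012). A bias in either direction raises maximum regret to first order. Removing it at one scale of $g$ requires time from arm 2 on a matching scale, and Step 6 shows that these costs accumulate when $g$ is small. A prior with $N$ points presents only boundedly many scales.

## 5. Positive variances and any number of arms

Fix $K\ge3$ and $N$, and put $\bar B=v+\kappa\varepsilon M+C_N\varepsilon$. By Section 4, we can fix $\varepsilon$ so that Proposition 1 applies and some prior in the example has Bayes regret at least $\bar B+\varepsilon$. Consider $K$ arms with
$$\sigma=(1,\varepsilon,\eta,\dots,\eta),\qquad\eta>0.$$
If arms $3,\dots,K$ are given mean zero, their observations are pure noise. So $V(\sigma)\ge\bar B+\varepsilon$ for every $\eta$. We show that $V_N(\sigma)\le\bar B+\varepsilon/2$ for small $\eta$.

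Take a prior with at most $N$ contrasts, and let $\mu_*=\max_{a\ge3}\mu_a$. Then $(\theta,g)=(\mu_1-\mu_*,\mu_2-\mu_*)$ ranges over a set $F$ of at most $N$ points. Let $t\in(0,1/4)$. By Brownian scaling and Proposition 1 applied to $\sqrt{1-2t}\,F$, some policy in the example uses time $1-2t$ and has regret at most $\bar B/\sqrt{1-2t}$ on $F$.

**1. A safeguard.** Spend a further time $t/2$ on each of arms 1 and 2 to estimate their means, and use $0$ as the estimate for arm 3. Let $e_1$ be the largest absolute estimation error. If the highest estimate exceeds that of the chosen arm by more than $\ell$, switch to the arm with the highest estimate.

The loss is now always at most $\ell+2e_1$. A switch can do harm only if $2e_1>\ell$, and the harm is at most $2e_1$. For $\ell$ large in terms of $t$ and $\varepsilon$, the regret on $F$ is therefore at most $\bar B/\sqrt{1-2t}+t$.

The loss has a second moment bounded uniformly in $(\theta,g)$. By (2.1), the likelihood ratio between two points at distance $r$ has variance at most $e^{r^2/\varepsilon^2}-1$. The Cauchy–Schwarz inequality then shows that the regret is Lipschitz in $(\theta,g)$, with a constant depending only on $t$ and $\varepsilon$.

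**2. Replacing the known arm.** In the $K$-arm game, begin by dividing time $t$ equally among arms $3,\dots,K$. Let $e_2$ be the largest absolute error in their estimated means. Let the arm with the highest estimate stand in for arm 3. This estimate is within $e_2$ of both $\mu_*$ and that arm's own mean.

Subtract the estimate from the drifts of arms 1 and 2, and run the policy of Step 1. The regret is at most
$$\frac{\bar B}{\sqrt{1-2t}}+t+C(t,\varepsilon)\,\mathbb Ee_2 .$$
Choosing $t$ and then $\eta$ small makes this at most $\bar B+\varepsilon/2$, uniformly over the priors considered.

Both $V$ and $V_N$ are homogeneous of degree one in $\sigma$. Both are nondecreasing in each coordinate, since the agent can add noise. They are therefore continuous on $(0,\infty)^K$, and the strict inequality persists nearby. This proves the main result.

**Theorem 3.** *For every $K\ge3$ and every $N$, there is a nonempty open set of $\sigma\in(0,\infty)^K$ on which $V_N(\sigma)<V(\sigma)$. For these $\sigma$, no prior with at most $N$ contrasts is least favorable, whatever distribution it gives to the common level of the means.*

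## 6. Conclusion

Two support points suffice with two arms, for all variances. With three or more arms, no number of points suffices for all variances, even up to common shifts. The method of guessing a small prior and verifying an equilibrium therefore cannot solve the adaptive game in general.

Three questions remain open here. With equal variances, we have not determined whether a least favorable prior with unbounded support exists, or whether $V_K=V$. In the example, we have not determined how fast the required number of points grows as $\varepsilon\to0$.
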